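\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hg}{\mathbf{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Finite Dimensional Equivariant Extensions of\\ Nash Kinematic Systems on Lie Groups}
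\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every kinematic system on a Lie group becomes equivariant once its input space is enlarged, but the enlarged space may be infinite dimensional.
This paper removes that drawback for systems with finitely many inputs on a connected Lie group $\G$ whose coefficients are Nash (smooth semi-algebraic) functions of matrix coefficients.
Every such system embeds globally in an equivariant system on $\G\times\R^2$ with finite dimensional input space.
One additional state suffices if $\G$ is compact, and over any compact subset in general.
The latter bound is optimal on every connected matrix group of positive dimension, even if the symmetry may be changed.
Some hypothesis on the coefficients is necessary: a generic smooth system with at least two inputs has no finite dimensional equivariant embedding.
\end{abstract}

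\section{Introduction}

Observer design on Lie groups relies on symmetry to simplify the error dynamics.
The Invariant Extended Kalman Filter uses the group affine property for this purpose, cf.~\cite{BB}, while the Equivariant Filter (EqF) of Mahony and Trumpf \cite{MT} only requires equivariance.
The scope of the EqF rests on an embedding theorem: every kinematic system on a Lie group has an equivariant input extension \cite[Th.~4.5]{MT}.
For group affine systems this extension adds finitely many inputs \cite[Th.~6.3]{MT}.

The embedding theorem was carried over to homogeneous spaces in \cite{MHT}, and the survey \cite{MGH} points out that the extension is finite in many examples but may be infinite dimensional.
More recently, \cite{WLG} generalised the group affine property to non-transitive actions.
Exact models of linear or bilinear type are tied to finite dimensionality of the Lie algebra of the system, cf.~\cite{Jouan,KS}, a condition that we do not impose.

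A separate line of work makes a system polynomial by adding states, cf.~\cite{Kerner,Ohtsuka,Itani}, and we borrow this idea.
The usual procedure introduces a state for each radical or denominator.
The description of Nash functions by Artin and Mazur \cite{AM} likewise yields a number of states that depends on the system.
Near a single point, Chevalley's standard form for \'etale algebras \cite[Tag 00UE]{Stacks} gives two states, a root and a reciprocal.
Related algebraic work treats single generators of finite algebras \cite{ABHS}, and local models of smooth varieties as closed hypersurfaces when the coordinates may be chosen freely \cite{Jelonek}.
We are not aware of an earlier result that gives two states globally, or one state on an arbitrary compact set.

We consider \emph{Nash systems} (Def.~\ref{def:nash}) with finitely many inputs on a connected Lie group $\G$.
They include the group affine systems and the smooth semi-algebraic systems on semi-algebraic matrix groups.
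The paper makes three contributions.
\begin{itemize}
\item Every Nash system embeds globally in an equivariant system on $\G\times\R^2$ with a \emph{finite dimensional} input space (Theorem~\ref{th:two}).

\item Over a neighbourhood of any compact set, and hence globally for compact $\G$, the group $\G\times\R$ suffices (Theorem~\ref{th:one}).
Neither count depends on $\dim\G$, on the number of inputs, or on the nonlinearities.

\item On every connected matrix group of positive dimension, some Nash system needs an additional state, even locally and for any choice of symmetry (Theorem~\ref{th:sharp}).
For a generic smooth system with at least two inputs, no number of additional states is enough (Theorem~\ref{th:generic}).
\end{itemize}

After formulating the problem in Section~\ref{sec:problem}, we reduce it in Section~\ref{sec:nash} to a question about generators for rings of algebraic functions.
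The difficulty is that different branches of a generator may collide, which introduces denominators.
In Section~\ref{sec:one} we construct a polynomial transformation of the branches after which they can only collide at zero (Lemma~\ref{lem:W}).
The reciprocal of the transformed function is the one additional state.
Section~\ref{sec:two} obtains the global result from a primitive element theorem for Nash functions.
The obstructions are proved in Section~\ref{sec:obstructions}, and Section~\ref{sec:eqf} records the consequence for the EqF.

\section{Preliminaries}

Let $\G$ be a Lie group of dimension $n$ with identity $I$, Lie algebra $\mathfrak g$ and translations $L_A,R_A$.
The group acts linearly on the space $\X(\G)$ of smooth vector fields by
\[
\td_\star R_A Y=\td R_A\cdot Y\circ R_{A^{-1}}.
\]
Fix a basis $E_1,\dots,E_n$ of the left invariant vector fields.
The \emph{coefficients} of $Y=\sum_i\Lambda^iE_i$ are the functions $\Lambda^i$.
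They are the components of the lift $\Lambda(X)=\td L_{X^{-1}}Y(X)$.

A smooth real function on $\G$ is \emph{representative} if its right translates span a finite dimensional space.
These functions form an algebra $\cR(\G)$ that contains the matrix entries of all finite dimensional representations.
Right translation is a smooth representation on any finite dimensional invariant subspace of $\cR(\G)$.
Such a subspace is therefore stable under the $E_i$, and $t\mapsto r(\exp t\xi)$ extends to an entire function for $r\in\cR(\G)$ and $\xi\in\mathfrak g$.
The following observation is standard.

\begin{lemma}\label{lem:finite}
The orbit of $Y\in\X(\G)$ under $\td_\star R$ spans a finite dimensional space if and only if the coefficients of $Y$ are representative. \fin
\end{lemma}

\begin{proof}
The lift of $\td_\star R_AY$ is $\Lambda_A(X)=\Ad_{A^{-1}}\Lambda(XA^{-1})$.
If the coefficients lie in a finite dimensional invariant space $W$, then all $\Lambda_A$ lie in $W\otimes\mathfrak g$.
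Conversely, if the $\Lambda_A$ span a finite dimensional space then so do their components.
The span of these components contains the components of $\Lambda(\,\cdot\,A^{-1})=\Ad_A\Lambda_A$ for every $A$.
\end{proof}

Write $\cP=\R[x_1,\dots,x_k]$ and $\partial_j=\partial/\partial x_j$.
A \emph{Nash function} on a connected open semi-algebraic set $U\subset\R^k$ is a smooth semi-algebraic function or, equivalently, an analytic function that is algebraic over $\cP$ \cite[\S8.1]{BCR}.
The Nash functions on $U$ form an integral domain $\cN$.
A prime on a polynomial in $T$ denotes the derivative in $T$.

We will use Lagrange interpolation in the following form.
For pairs $(\xi_i,\eta_i)$ in a commutative ring, the polynomials
\begin{equation}\label{eq:lagrange}
\chi(T)=\prod_i(T-\xi_i),\quad
\Gamma(T)=\sum_i\eta_i\prod_{l\ne i}(T-\xi_l)
\quad\text{satisfy}\quad
\Gamma(\xi_1)=\eta_1\chi'(\xi_1),
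\end{equation}
and their coefficients are symmetric in the pairs.

\section{Problem formulation}\label{sec:problem}

From now on $\G$ is connected.
A kinematic system is a linear map $F\colon\VV\to\X(\G)$ on a finite dimensional input space $\VV$, with trajectories $\dot X=F_{v(t)}(X)$.

\begin{definition}\textbf{(Finite Equivariant Embedding)}
Let a Lie group $\Hg$ act smoothly and transitively on a manifold $\cM$ by a right action $\phi$.
A \emph{finite equivariant system} is a finite dimensional subspace $V\subset\X(\cM)$ that is invariant under push-forward by every $\phi_h$.
An \emph{embedding} of $F$ in $V$ over an open set $\Omega\subset\G$ consists of an immersion $\iota\colon\Omega\to\cM$ and a linear map $v\mapsto\cF_v\in V$ such that
\[
\td\iota\cdot F_v=\cF_v\circ\iota\qquad\text{for all }v\in\VV.
\]
It is a \emph{finite extension with $N$ additional states} if $\cM=\Hg=\G\times\R^N$, the action is right translation, and $\iota(X)=(X,\zeta(X))$ for a smooth map $\zeta$. \fin
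\end{definition}

Push-forward defines a linear input action $\psi$ on $V$, so a finite extension is an equivariant kinematic system in the sense of \cite{MT}.
It retains the original state and contains $\G$ in its symmetry group.
Each trajectory $X(t)$ in $\Omega$ gives a trajectory $(X(t),\zeta(X(t)))$ of the extension.
For $\Omega=\G$, one can take $N=0$ exactly when the input extension of \cite{MT} is finite dimensional.

Our aim is to make $N$ small.
The constructions below produce finite extensions, while the obstructions apply to all embeddings.

\section{Nash Systems}\label{sec:nash}

In this section we introduce the class of systems considered and translate the extension problem into algebra.

\begin{definition}\label{def:nash}\textbf{(Nash System)}
A kinematic system $F$ is a \emph{Nash system} if there are $\rho=(r_1,\dots,r_k)\in\cR(\G)^k$ and a connected open semi-algebraic set $U\supset\rho(\G)$ such that every coefficient of every $F_v$ has the form $f\circ\rho$ with $f$ Nash on $U$. \fin
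\end{definition}

By Lemma~\ref{lem:finite}, a system with a finite dimensional input extension is Nash.
This covers the group affine systems.
A smooth semi-algebraic system on a semi-algebraic matrix group is also Nash: let $\rho$ list the matrix entries, and extend the coefficients to a Nash tubular neighbourhood \cite[\S8.9]{BCR}.
An example on $\mathbf{SE}_2(3)$ is inertial navigation in a smoothed gravity field,
\[
\dot R=R\omega^\times,\qquad \dot p=u,\qquad
\dot u=Ra-\sum_j\frac{m_j(p-p_j)}{(1+|p-p_j|^2)^{3/2}},
\]
with the drift treated as a constant input.
Term by term substitution adds a state for each mass $m_j$, whereas we will need at most two in total.

Let $f_1,\dots,f_p\in\cN$ be the functions that occur in Definition~\ref{def:nash} for a basis of $\VV$.

\begin{lemma}\label{lem:reduce}
Let $z=(z_1,\dots,z_N)$ be smooth on an open set $U'\subset U$, and suppose that on $U'$
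\begin{equation}\label{eq:closed}
f_i\in\cP[z],\qquad \partial_jz_l\in\cP[z]\qquad\text{for all }i,j,l.
\end{equation}
Then $F$ has a finite extension with $N$ additional states over $\rho^{-1}(U')$. \fin
\end{lemma}

\begin{proof}
Put $\zeta=z\circ\rho$, and write $F_v=\sum_i\Lambda^iE_i$ for a basis vector $v$.
Both the $\Lambda^i$ and the functions
\[
F_v\zeta_l=\sum_{i,j}\Lambda^i\,(E_ir_j)\,\big((\partial_jz_l)\circ\rho\big)
\]
are polynomials in $\zeta$ over $\cR(\G)$.
Replace $\zeta$ by the coordinates of $\R^N$ in these polynomials.
This gives the coefficients of a vector field $\cF_v$ on $\G\times\R^N$ with $\td\iota\cdot F_v=\cF_v\circ\iota$.
They are representative on $\G\times\R^N$.
By Lemma~\ref{lem:finite}, the orbits of these finitely many fields span a finite equivariant system.
\end{proof}

Let $K=\R(x)(f_1,\dots,f_p)$ have degree $d$ over $\R(x)$.
Let $\tau_1=\mathrm{id},\tau_2,\dots,\tau_d$ be its $\R(x)$-embeddings in a normal closure $\tilde K$.
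The integral closure $\cB$ of $\cP$ in $K$ is a finite $\cP$-module.
The next lemma is a form of the Artin--Mazur construction, cf.~\cite{AM} and \cite[\S8.4]{BCR}.

\begin{lemma}\label{lem:AM}
We have $\cB\subset\cN$.
There are $q\in\cB$ and finitely many $b_j\in q\cB$ and $b_j^*\in\cB$ such that $q$ and $\mu:=\sum_jb_j^*b_j$ are positive on $U$, all $qf_i$ lie in $\cB$, and $\sum_jb_j^*\tau_i(b_j)=0$ for $i\ne1$. \fin
\end{lemma}

\begin{proof}
Rings of analytic germs are integrally closed, so $\cB\subset\cN$.
For $a\in U$ let $\fm\subset\cB$ be the ideal of functions vanishing at $a$.
Taylor expansion gives a surjection $\widehat{\cB}_\fm\to\R[[x-a]]$.
By Zariski's theorem that the completed local rings of a normal variety are domains, $\widehat{\cB}_\fm$ is a domain of dimension $k$.
The surjection is therefore an isomorphism.
Faithful flatness of completion gives $f_i\in\cB_\fm$ and $\fm\cB_\fm=(x-a)\cB_\fm$.

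It follows that the ideal $\{b\in\cB\mid bf_i\in\cB\text{ for all }i\}$ has no common zero in $U$.
Let $q$ be the sum of the squares of a finite set of its generators.

It also follows that the module of differentials of $\cB$ over $\cP$ vanishes at each $\fm$.
This module is $\cJ/\cJ^2$, where $\cJ$ is the kernel of the multiplication map $\cB\otimes_\cP\cB\to\cB$.
By Nakayama's lemma, $\cJ$ vanishes after localisation at the preimage of $\fm$.
Hence the image in $\cB$ of the annihilator of $\cJ$ has no common zero in $U$.
Let $e=\sum_jb_j^*\otimes b_j$ be $1\otimes q$ times the sum of the squares of a finite set of generators of this annihilator.
Then $\mu>0$ and we may take $b_j\in q\cB$.
For $i\ne1$ choose $b\in\cB$ with $\tau_i(b)\ne b$.
Applying $\mathrm{id}\otimes\tau_i$ to $e\,(b\otimes1-1\otimes b)=0$ gives the last claim.
\end{proof}

For each $a\in U$, extend evaluation at $a$ to a complex valued homomorphism on the integral closure of $\cP$ in $\tilde K$.
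Write $b^{(i)}(a)$ for the image of $\tau_i(b)$.
Then $b^{(1)}=b$ and, pointwise on $U$,
\begin{equation}\label{eq:idem}
\sum_jb_j^*\,b_j^{(i)}=\mu\,\delta_{1i}.
\end{equation}
No continuity of the \emph{branches} $b^{(i)}$ is needed.
A polynomial expression in branches that is symmetric in the index $i$ belongs to $\cP$, because it comes from an integral Galois invariant element of $\tilde K$.
In particular, the branches of $b$ are the roots of a monic polynomial over $\cP$, and their moduli are bounded by an element of $\cP$.

\section{Extensions with One Additional State}\label{sec:one}

In this section we solve \eqref{eq:closed} with a single function near any compact set.
The main step is the following statement about polynomials.

\begin{lemma}\label{lem:W}
For every $d\ge1$ there are $W_1,\dots,W_d\in\R[t_1,\dots,t_d]$ such that permuting the variables permutes the $W_i$ in the same way, and
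\[
W_1(1,0,\dots,0)\ne0,\qquad t_i\mid W_i,\qquad (W_i-W_j)\mid W_i^2\quad(i\ne j).
\]
\fin
\end{lemma}

\begin{proof}
Let $e_l$ be the point with $t_l=1$ and all other variables zero.
For each nonempty finite index set $S$ we construct polynomials $g^S$, $W_i^S$ and $c_{ij}^S$ in the variables indexed by $S$, where $i,j\in S$ and $i\ne j$.
They will be compatible with all bijections of index sets and satisfy
\begin{itemize}
\item[(a)] $g^S(e_l)\ne0$ and $W_l^S(e_l)\ne0$ for $l\in S$, and $c_{ij}^S$ divides $(g^S)^2$;
\item[(b)] $\prod_{i\in J\subseteq S}g^J$ divides $W_i^S$;
\item[(c)] $W_i^S-W_j^S=\prod_{\{i,j\}\subseteq J\subseteq S}c_{ij}^J$.
\end{itemize}
Products of this kind run over the sets $J$.
For $S=\{i\}$ take $g^S=W_i^S=t_i$.

Let $|S|\ge2$ and suppose that all smaller sets have been treated.
Put $y_l^l=1$ and $y_i^l=W_i^{S\setminus\{l\}}$ for $i\ne l$, and define
\[
u_l=\prod_{l\in J\subsetneq S}(g^J)^2,\qquad
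y_i=\sum_{l\in S}u_l\,y_i^l,\qquad
C_{ij}=\prod_{\{i,j\}\subseteq J\subsetneq S}c_{ij}^J.
\]
We have $u_l(e_l)\ne0$, $t_l\mid u_l$ and, by (b), $y_i^l(e_l)=\delta_{il}$.
Thus $y_l(e_l)\ne0$.
The product $\prod_{i\in J\subsetneq S}g^J$ divides each term $u_ly_i^l$, since its factors with $l\in J$ occur in $u_l$ and the product of the others divides $y_i^l$.
It therefore divides $y_i$.

By (c) for $S\setminus\{l\}$,
\[
h_{ij}^l:=\frac{u_l(y_i^l-y_j^l)}{C_{ij}}=
\begin{cases}
u_l\big/\prod_{\{i,j,l\}\subseteq J\subsetneq S}c_{ij}^J,& l\notin\{i,j\},\\[1mm]
(u_l/C_{ij})\,(y_i^l-y_j^l),& l\in\{i,j\}.
\end{cases}
\]
On the right, each factor $c_{ij}^J$ of the denominator has $l\in J$ and $|J|\ge2$, and divides the factor $(g^J)^2$ of $u_l$.
The quotient of $u_l$ is thus a polynomial that divides $u_l$ and is still divisible by $t_l$.
In the second case we also have $(y_i^l-y_j^l)(e_l)=\pm1$.
Hence $h_{ij}^l$ is a polynomial that is nonzero at $e_l$ and zero at every other $e_{l'}$.
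The sum $h_{ij}=\sum_lh_{ij}^l$ is then nonzero at all $e_l$, $l\in S$, and $y_i-y_j=h_{ij}C_{ij}$.
Set
\[
g^S=\prod_{i\ne j}h_{ij},\qquad c_{ij}^S=g^Sh_{ij},\qquad W_i^S=g^Sy_i,
\]
with the product taken over ordered pairs.
Properties (a)--(c) hold, and all the formulas respect relabelling.

Finally take $W_i=W_i^{\{1,\dots,d\}}$.
By (a) and (c), $W_i-W_j$ divides $\prod_{J\ni i}(g^J)^2$, which divides $W_i^2$ by (b).
\end{proof}

\begin{theorem}\label{th:one}
Let $F$ be a Nash system on a connected Lie group $\G$ and let $D\subset\G$ be compact.
Then $F$ has a finite extension with one additional state over a neighbourhood of $D$.
In particular, if $\G$ is compact then $F$ embeds globally in a finite equivariant system on $\G\times\R$. \fin
\end{theorem}

\begin{proof}
Choose $\pi_j\in\cP$ uniformly close to $b_j^*/\mu$ on the compact set $\rho(D)$, and put $\theta=\sum_j\pi_jb_j\in q\cB$.
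The branches of the $b_j$ are bounded on $\rho(D)$.
By \eqref{eq:idem}, we can therefore make $(\theta^{(1)},\dots,\theta^{(d)})$ as close to $(1,0,\dots,0)$ as we wish, uniformly on $\rho(D)$.

A polynomial that is symmetric in $t_2,\dots,t_d$ is a polynomial in $t_1$ and the elementary symmetric functions of $t_1,\dots,t_d$.
Its value at $(\tau_1\theta,\dots,\tau_d\theta)$ thus lies in $\cP[\theta]\subset\cB$.
In particular
\[
w:=W_1(\tau_1\theta,\dots,\tau_d\theta)\in\cB,\qquad
\tau_iw=W_i(\tau_1\theta,\dots,\tau_d\theta).
\]
Since $W_1(1,0,\dots,0)\ne0$, a sufficiently close approximation ensures that the open set $U'=\{w\ne0\}$ contains $\rho(D)$.

Let $\chi(T)=\prod_i(T-\tau_iw)\in\cP[T]$.
By Lemma~\ref{lem:W}, both $W_1/t_1$ and $W_1^{2d-2}/\prod_{j\ge2}(W_1-W_j)$ are polynomials, and they are symmetric in $t_2,\dots,t_d$.
Consequently
\begin{equation}\label{eq:div}
q\mid w\qquad\text{and}\qquad\chi'(w)\mid w^{2d-2}\qquad\text{in }\cB.
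\end{equation}
Put $z=1/w$ on $U'$.
Multiplying $\chi(w)=0$ by $z^{d-1}$ shows that $w\in\cP[z]$.
Applying \eqref{eq:lagrange} to the pairs $(\tau_iw,\tau_ib)$ for $b\in\cB$ gives
\[
w^{2d-2}\cB\subset\chi'(w)\cB\subset\cP[w]\subset\cP[z].
\]
Hence $\cB\subset\cP[z]$, and \eqref{eq:div} shows that $1/q$ and $1/\chi'(w)$ lie in $\cP[z]$.
It follows that $f_i=(qf_i)/q\in\cP[z]$.
Differentiating $\chi(w)=0$ yields
\[
\partial_jz=z^2\,(\partial_j\chi)(w)/\chi'(w)\in\cP[z],
\]
and Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Extensions with Two Additional States}\label{sec:two}

In this section we remove the compactness assumption at the cost of one more state.
Polynomial approximation is no longer available.
We replace it by approximation in a larger ring, each finite subset of which is generated by a single root and reciprocals.

\begin{definition}\textbf{(Simple Root)}
An analytic function $\theta$ on $U$ is a \emph{simple root over} a subring of $\cN$ if $P(\theta)=0$ for a monic polynomial $P$ over that subring, with $P'(\theta)$ nowhere zero on $U$.
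For a simple root $\theta$ over $\cP$, let $\cP\langle\theta\rangle$ be the ring of quotients of elements of $\cP[\theta]$ with nowhere vanishing denominator.
Let $\cS\subset\cN$ be the union of all these rings. \fin
\end{definition}

\begin{lemma}\label{lem:tower}
Every finite subset of $\cS$ lies in a single $\cP\langle\theta\rangle$, and $\cS$ is a ring that contains every simple root over $\cS$.
It contains the reciprocals of its nowhere vanishing elements and the square roots of its positive elements. \fin
\end{lemma}

\begin{proof}
Nowhere vanishing elements of $\cP\langle\theta\rangle$ are units.
It therefore suffices to show that a simple root $\theta$ over $\cP$ and a simple root $\varphi$ over $\cP\langle\theta\rangle$ lie in a common $\cP\langle\theta_1\rangle$.
After multiplying $\varphi$ by a common denominator, we may assume that its polynomial is $Q(\theta,T)$, with $Q\in\cP[Y,T]$ monic in $T$.
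Let $P$ be the polynomial of $\theta$ and let $m$ be its degree.

At a point of $U$, list with multiplicity the complex pairs $(y,t)$ with $P(y)=0$ and $Q(y,t)=0$.
Polynomial expressions over $\cP$ that are symmetric in these pairs belong to $\cP$.
To see this, apply the theorem on symmetric polynomials to the roots $t$ for each $y$, and then to the roots $y$.
Choose $\beta\in\cP$, $\beta\ge1$, that bounds all $|y|$ and $|t|$, and put
\[
\xi(y,t)=(2\beta)^my+P'(y)\,t,\qquad\theta_1=\xi(\theta,\varphi).
\]
If $y\ne\theta$, then $|P'(y)|$ and $|P'(\theta)|$ are both at most $|y-\theta|(2\beta)^{m-2}$, so
\[
|\xi(y,t)-\theta_1|\ge|y-\theta|\big((2\beta)^m-(2\beta)^{m-1}\big)>0.
\]
If $y=\theta$ and $t\ne\varphi$, then $\xi(y,t)\ne\theta_1$ because $P'(\theta)\ne0$.
The pair $(\theta,\varphi)$ is listed once.
Thus $\theta_1$ is a simple root of $\chi(T)=\prod(T-\xi(y,t))\in\cP[T]$.
By \eqref{eq:lagrange}, both $\theta\chi'(\theta_1)$ and $\varphi\chi'(\theta_1)$ lie in $\cP[\theta_1]$.
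\end{proof}

We use three facts from semi-algebraic geometry.
The first two are due to Mostowski \cite{Most}, see \cite[\S2.7]{BCR}, and the third is \cite[Prop.~2.6.2]{BCR}.
\begin{itemize}
\item[(i)] There is a positive function $h$ on $U$ that tends to zero at each boundary point of $U$ and is built from polynomials by ring operations and square roots of functions positive on $U$.
\item[(ii)] Given two disjoint closed semi-algebraic subsets of a Euclidean space, some function built from polynomials by ring operations and square roots of everywhere positive functions is negative on the first and positive on the second.
\item[(iii)] A continuous semi-algebraic function on a closed semi-algebraic set is bounded in modulus by a polynomial.
\end{itemize}

\begin{lemma}\label{lem:cut}
Let $C_0,C_1\subset U$ be disjoint, semi-algebraic and closed in $U$, and let $\alpha_i$ be continuous and semi-algebraic on $C_i$.
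There is a positive $\lambda\in\cS$ with $\lambda\alpha_0<1$ on $C_0$ and $\lambda>\alpha_1$ on $C_1$. \fin
\end{lemma}

\begin{proof}
The map $x\mapsto(x,1/h(x))$ has components in $\cS$ and identifies $U$ with a closed semi-algebraic subset of $\R^{k+1}$.
By (ii) there is $g\in\cS$ that is negative on $C_0$ and positive on $C_1$.
By (iii) there is $M\in\cS$ with $M>|\alpha_i/g|$ on $C_i$ for $i=0,1$.
Take $\lambda=Mg+\sqrt{1+M^2g^2}$.
Then $\lambda>M|g|$ on $C_1$ and $1/\lambda>M|g|$ on $C_0$.
\end{proof}

The next lemma is modelled on Efroymson's approximation theorem \cite[\S8.8]{BCR}, including its use of induction on the degree.
Here the approximating function has to lie in $\cS$.

\begin{lemma}\label{lem:approx}
Let $b\in\cB$ and let $\eps$ be a positive continuous semi-algebraic function on $U$.
There is $\tilde b\in\cS$ with $|\tilde b-b|\le\eps$ on $U$. \fin
\end{lemma}

\begin{proof}
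By Lemma~\ref{lem:cut} with $C_0=U$, we may assume $\eps\in\cS$.
Say that a finite set $\cE\subset\cS$ \emph{$\eps$-covers} $P\in\cP[T]$ if, at each point of $U$, every real root of $P$ is within $\eps$ of a member of $\cE$.
We first show that every monic $P$ has an $\eps$-cover for every positive $\eps\in\cS$.

This is clear in degree one.
In higher degree, let $\cE$ be an $\eps$-cover of $P'$, and add to it polynomial upper and lower bounds for the real roots of $P$.
For each $s_0,s_1\in\cE$ and $\sigma=\pm1$ define
\begin{gather*}
c=\frac{s_0+s_1}2,\qquad\ell=\frac{s_1-s_0}2,\qquad
r=\sqrt{(\ell-2\eps)^2+\eps^2/4},\\
\nu=\min_{|T-c|\le r}\sigma P'(T).
\end{gather*}
Then $c,r\in\cS$, and $\nu$ is continuous and semi-algebraic.
Let $C_0=\{\nu\le0\}$.
Let $C_1$ be the set where $\ell\ge3\eps$, no member of $\cE$ lies strictly between $s_0$ and $s_1$, and $\sigma P'(c)\ge0$.
Both sets are semi-algebraic and closed in $U$.

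On $C_1$ we have $\ell-2\eps\le r\le\ell-3\eps/2$.
The interval $[c-r,c+r]$ is then at distance more than $\eps$ from $\cE$ and contains no root of $P'$.
Thus $\nu>0$ on $C_1$.
Lemma~\ref{lem:cut} gives a positive $\lambda\in\cS$ with $-\lambda\nu r^2<1$ on $C_0$ and $\lambda\nu\eps^2>4$ on $C_1$.
Consider
\[
g(T)=\lambda\sigma P(T)+\frac{T-c}{r^2-(T-c)^2},\qquad|T-c|<r.
\]
At \emph{every} point of $U$ we have $g'\ge\lambda\nu+r^{-2}>0$, and $g$ increases from $-\infty$ to $+\infty$.
Its unique zero $\varphi$ is analytic on $U$ and is a simple root of the monic polynomial
\[
\big((T-c)^2-r^2\big)P(T)-\sigma\lambda^{-1}(T-c).
\]
Hence $\varphi\in\cS$ by Lemma~\ref{lem:tower}.

Suppose that, at some point, a real root $t$ of $P$ is at distance more than $3\eps$ from $\cE$.
Choose the nearest members with $s_0<t<s_1$.
The point lies in $C_1$ for one choice of $\sigma$, and $|t-c|\le\ell-3\eps\le r-\eps$.
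At $T=t\pm\eps/2$ the second term of $g$ has modulus at most $2/\eps$, while $\pm\lambda\sigma P(T)\ge\lambda\nu\eps/2>2/\eps$.
Therefore $|\varphi-t|<\eps/2$.
So $\cE$ together with the finitely many functions $\varphi$ is a $3\eps$-cover of $P$.
As $\eps$ was arbitrary, the induction is complete.

Now let $\cE$ be an $\eps$-cover of a monic polynomial that has $b$ as a root.
For $s\in\cE$ choose a positive $\lambda_s\in\cS$ with $\lambda_s>1$ where $|b-s|\le\eps$, and $\lambda_s|b-s|<\eps/|\cE|$ where $|b-s|\ge2\eps$.
Then $\sum\lambda_s>1$ everywhere, and $\tilde b=\sum\lambda_ss/\sum\lambda_s$ satisfies $|\tilde b-b|\le3\eps$.
Replace $\eps$ by $\eps/3$.
\end{proof}

\begin{theorem}\label{th:two}
Any finite family of Nash functions on $U$ lies in $\cP\langle\theta\rangle$ for one simple root $\theta$ over $\cP$.
Every Nash system on a connected Lie group $\G$ has a finite extension with two additional states over the whole of $\G$. \fin
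\end{theorem}

\begin{proof}
Lemma~\ref{lem:AM} applies to any finite family $f_1,\dots,f_p\in\cN$.
The branches of the $b_j$ are bounded by a polynomial.
By Lemma~\ref{lem:approx} and \eqref{eq:idem}, we can choose $s_j\in\cS$ so close to $b_j^*$ that
\[
\xi_i:=\sum_js_jb_j^{(i)}\qquad\text{satisfy}\qquad|\xi_i-\mu\delta_{1i}|<\mu/2\quad\text{on }U.
\]
The coefficients of $\chi(T)=\prod_i(T-\xi_i)$ are polynomials in the $s_j$ over $\cP$, so they lie in $\cS$.
The Nash function $\xi_1$ is a simple root of $\chi$, and hence $\xi_1\in\cS$.
For $b\in\cB$, apply \eqref{eq:lagrange} to the pairs $(\xi_i,b^{(i)})$ to obtain $b\chi'(\xi_1)\in\cS$.
Thus $\cB\subset\cS$ and $f_i=(qf_i)/q\in\cS$.
The first claim follows from Lemma~\ref{lem:tower}.

Let $P$ be the polynomial of $\theta$, and let $\delta\in\cP[\theta]$ be a nowhere vanishing common denominator of the $f_i$.
Put $z_1=\theta$ and $z_2=1/(\delta P'(\theta))$.
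Then $f_i\in\cP[z_1,z_2]$ and
\[
\partial_jz_1=-(\partial_jP)(\theta)\,\delta z_2,\qquad
\partial_jz_2=-z_2^2\,\partial_j\big(\delta P'(\theta)\big).
\]
So \eqref{eq:closed} holds on all of $U$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{remark}
Transcendental terms can be included.
Suppose that $\eta\colon\G\to\R^m$ is smooth, and that the coefficients of the $F_v$ and the functions $F_v\eta_j$ are Nash functions of $(\rho,\eta)$.
The same proofs, with $\eta$ added to the state, give $m+2$ additional states globally and $m+1$ near a compact set. \fin
\end{remark}

\section{Obstructions}\label{sec:obstructions}

In this section we show that Theorem~\ref{th:one} is optimal and that the Nash hypothesis cannot be replaced by smoothness.

Let $\Hg$ act transitively on $\cM$ and fix $o\in\cM$.
Call $\cY\in\X(\cM)$ \emph{finite} if it lies in a finite equivariant system.
Brackets of finite fields are finite, since push-forward preserves brackets.
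Define
\[
\hat\cY\colon\Hg\to T_o\cM,\qquad\hat\cY(h)=\td\phi_{h^{-1}}\cY(\phi_h(o)).
\]
Right translation of $\hat\cY$ by $A$ corresponds to push-forward of $\cY$ by $\phi_{A^{-1}}$.
The components of $\hat\cY$ are therefore representative when $\cY$ is finite.

\begin{theorem}\label{th:sharp}
Every connected matrix Lie group $\G$ of dimension $n\ge1$ carries a Nash system with three inputs for which any embedding in a finite equivariant system, over any nonempty open set, has $\dim\cM\ge n+1$. \fin
\end{theorem}

\begin{proof}
Let $r$ be a nonconstant matrix entry, put $y=\sqrt{1+r^6}$, and let
\[
F_1=E_1,\qquad F_2=rE_1,\qquad F_3=yE_1.
\]
Suppose there is an embedding over $\Omega$ with $\dim\cM=n$.
Since $r$ is analytic, $\td r\ne0$ at some $X_0\in\Omega$.
Use $\iota$ to identify neighbourhoods of $X_0$ and $o=\iota(X_0)$.
By transitivity, $r$ is nonconstant near $t=0$ along some curve $\phi_{\exp t\xi}(o)$.
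For small $t$ we have $\hat\cF_2=r\hat\cF_1$, $\hat\cF_3=y\hat\cF_1$ and $\hat\cF_1\ne0$ at $\exp t\xi$.
The components of $\hat\cF_j(\exp t\xi)$ are entire in $t$.
Thus $r$ and $y$, as functions of $t$, extend meromorphically to $\mathbb C$ and satisfy $y^2=1+r^6$.
This curve has genus two.
By Picard's theorem, a curve of genus at least two has no nonconstant parametrisation by meromorphic functions on $\mathbb C$, a contradiction.
\end{proof}

The next proof combines differential algebraic invariants, cf.~\cite{Ohtsuka}, with a count of Taylor coefficients of the kind used for Euler flows by Tao \cite{Tao}.

\begin{theorem}\label{th:generic}
Let $n\ge1$ and $m\ge2$.
The systems that embed in some finite equivariant system over some nonempty open set form a meagre subset of the Fr\'echet space $\X(\G)^m$. \fin
\end{theorem}

\begin{proof}
Since $\G$ is separable, it suffices to consider embeddings near a fixed point $X_0$.
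Put $Y_j=\ad_{F_1}^jF_2$.
Let $\mathcal O$ be the open set of systems for which $F_1(X_0)\ne0$ and $Y_0,\dots,Y_{n-1}$ are independent at $X_0$.
For such a system, let $\kappa(t)$ be the first coordinate of $Y_n$ in the frame $Y_0,\dots,Y_{n-1}$, evaluated along the integral curve $\gamma$ of $F_1$ through $X_0$.
Each $\kappa^{(l)}(0)$ is continuous on $\mathcal O$.

In coordinates where $F_1=\partial_1$, we have $Y_j(\gamma(t))=y^{(j)}(t)$ with $y(t)=F_2(\gamma(t))$.
Any finite number of the vectors $y^{(j)}(0)$ can be varied independently by perturbing $F_2$, so $\mathcal O$ is dense.
Moreover, $\kappa^{(l)}(0)$ is the first coordinate of $y^{(n+l)}(0)$ in the above frame plus a function of lower derivatives.
The values of $(\kappa(0),\dots,\kappa^{(l)}(0))$ on any nonempty open subset of $\mathcal O$ therefore contain an open set.
Each nonzero polynomial relation among them thus holds on a nowhere dense set of systems.
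Outside a meagre set, all the $\kappa^{(l)}(0)$ are consequently algebraically independent over $\mathbb Q$.

Now suppose that $F\in\mathcal O$ has an embedding near $X_0$, and put $o=\iota(X_0)$.
The fields $\cY_j=\ad_{\cF_1}^j\cF_2$ are finite and $\iota$-related to the $Y_j$.
Choose a linear right inverse $\ell$ of the differential of $h\mapsto\phi_h(o)$ at the identity.
The vector field $Z(h)=\td R_h\,\ell\hat\cF_1(h)$ on $\Hg$ projects to $\cF_1$, and its lift $\Ad_{h^{-1}}\ell\hat\cF_1(h)$ has representative components.
Let $\eta=(\eta_1,\dots,\eta_s)$ be a basis of a finite dimensional invariant subspace of $\cR(\Hg)$ that contains these components and those of $\hat\cY_0,\dots,\hat\cY_n$.
Each $Z\eta_i$ is a quadratic polynomial in $\eta$.

The integral curve $h(t)$ of $Z$ through the identity projects to $\iota(\gamma(t))$.
Since $\iota$ is an immersion, Cramer's rule expresses $\kappa(t)$ as a rational function of $\eta(h(t))$ whose denominator is nonzero at $t=0$.
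All $\kappa^{(l)}(0)$ therefore lie in the field generated over $\mathbb Q$ by $\eta(I)$ and the finitely many coefficients of this rational function and of the quadratic polynomials.
They cannot be algebraically independent.
\end{proof}

\section{Equivariant Filter}\label{sec:eqf}

In this section we note what a finite extension gives for the filter of \cite[\S7]{MT}.
Let $Z=(X,\zeta(X))$ be the extended state on $\G\times\R^N$, where $N\le2$.
In matrix notation the observer is $\frac{\td}{\td t}\hat Z=\cF_v(\hat Z)+\Delta\hat Z$, and the error is $E=Z\hat Z^{-1}$.
Let $w_i(t)$ be the coordinates of the known signal $\psi_{\hat Z^{-1}}(\cF_v)$ in a basis $\cY_1,\dots,\cY_s$ of $V$.
The error kinematics derived in \cite{MT} become
\[
\dot E=\sum_{i=1}^sw_i(t)\big(\cY_i(E)-E\,\cY_i(I)\big)-E\Delta.
\]
Apart from the correction $\Delta$, the input and the observer state enter the exact error dynamics linearly through finitely many scalar signals.

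We make no claim about convergence of the filter or attractivity of the graph of $\zeta$.
The constructions keep the number of states small, and the dimension $s$ that they produce may be very large.

\section{Conclusion}

For Nash systems with finitely many inputs on a connected Lie group, the possibly infinite dimensional input extension can be replaced by a finite dimensional one with two additional states.
On compact groups, and near compact subsets in general, one state is enough.
This is the exact worst case for every connected matrix group of positive dimension.
Whether one state always suffices globally on a noncompact group is not settled here.

\end{document}
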